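# SHARP SAMPLE SIZE THRESHOLDS FOR PROJECTION ESTIMATES IN FUNCTIONAL ANOVA MODELS OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares projection is studied on the $N$-dimensional tensor product space containing all interactions of order at most $d$ among $L$ independent, identically distributed covariates. It is assumed that $d=o(L)$, that the univariate building block has bounded normalized leverage and that $n/N$ exceeds every power of $\log N$. The usual sufficient conditions for the standard rate of convergence generally require $\log(n/N)$ to be at least of order $d$. We find sharp thresholds in terms of two constants $v$ and $\tau$ of the building block. The variance component has its usual size $N/n$ above the threshold $\log(n/N)=vd^2/(2L)$, and its exact exponent is obtained below it. The empirical norm dominates the theoretical norm above the threshold $\log(n/N)=2\tau d^{3/2}/L^{1/2}$, and not below it. Above this second threshold the error bound of Huang (1998) holds, including under misspecification. For two-level covariates with unequal probabilities the second threshold is also necessary. Below it, the estimation bias diverges for a nonrandom indicator function, even when the variance is asymptotic to $N/n$ and tends to zero.

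*AMS subject classifications.* Primary 62G08; secondary 62G20, 60B20.

*Key words and phrases.* ANOVA, estimation bias, interaction, least squares, leverage, lower bound, misspecification, orthogonal polynomials, tensor product.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and suppose that $\mu(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ are bounded. Write $E_n$ for the sample average, $\|f\|^2=Ef^2(X)$ and $\|f\|_n^2=E_nf^2$. Given an $N$-dimensional space $G$ of bounded functions, let $P$ and $Q$ be the orthogonal projections onto $G$ for these two norms. The projection estimate is $\hat\mu=QY$. Its target is the best approximation $\mu^*$ to $\mu$ in a closed model space $H\supset G$.

Put $\tilde\mu=Q\mu$ and $\bar\mu=P\mu$. Huang (1998) split the error as

$$\hat\mu-\mu^*=(\hat\mu-\tilde\mu)+(\tilde\mu-\bar\mu)+(\bar\mu-\mu^*)$$

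and named the three terms the variance component, the estimation bias and the approximation error. For bounded $\mu^*$ he proved that

$$\|\hat\mu-\mu^*\|^2=O_P(N/n+\rho^2),\qquad \rho=\inf_{g\in G}\|g-\mu^*\|_\infty, \tag{1}$$

provided that $A^2N/n\to0$, where $A=\sup_{g\in G}\|g\|_\infty/\|g\|$. This condition serves to make the two norms comparable on $G$.

His main application was to functional ANOVA models, in which $G$ is a sum of tensor products of univariate spaces. With the number of covariates fixed, the choice of these building blocks has little effect on the conclusion. However, $A^2/N$ generally grows exponentially with the order $d$ of the interactions. This raises three questions about models in which $d$ grows with the number $L$ of covariates.

1. How large must $n$ be for the variance component to be of order $N/n$?
2. How large must $n$ be for the empirical norm to dominate the theoretical norm on $G$?
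3. Can the estimation bias require more observations than the variance component?

We answer them for independent, identically distributed covariates, a building block with bounded normalized leverage, $d=o(L)$ and $n/N$ larger than every power of $\log N$. The answers involve two constants of the block, $v$ and $\tau$, which are defined in Section 2.

| Property | Threshold for $\log(n/N)$ | Building blocks |
|---|---|---|
| The variance tends to zero | $vd^2/(8L)$ | sharp for all |
| The variance is of order $N/n$ | $vd^2/(2L)$ | sharp for all |
| The empirical norm dominates | $2\tau d^{3/2}/L^{1/2}$ | sharp for all |
| (1) holds for every $H\supset G$; the estimation bias tends to zero for every bounded $\mu$ | $2\tau d^{3/2}/L^{1/2}$ | sufficient for all; sharp for two unequal cells |

Thus no factor exponential in $d$ is needed, but some factor is. The answer to the third question is yes. Take binary covariates with fixed unequal probabilities, $d\approx L^{2/5}$ and $n\approx N\exp(L^{1/20})$. With unit error variance, the variance component has conditional mean square $(1+o_P(1))N/n$, which tends to zero faster than any power of $L$. Nevertheless, $\|\hat\mu\|\to\infty$ for a nonrandom regression function with values 0 and 1, even if there is no noise.

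Huang's condition has been weakened to $A^2\log N/n\to0$ in several settings by means of matrix concentration. See Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015). Oliveira (2016) and Mourtada (2022) work instead with fourth-moment or small-ball conditions. For our spaces the fourth-moment constant is at least $(1+v)^d$, so it too is exponential in $d$. Necessary sample sizes for univariate polynomials were found by Adcock, Platte and Shadrin (2019) and Xu and Zhang (2024). Adcock and Brugiapaglia (2022) documented that least squares with random points can do much better in high dimension than worst-case bounds suggest.

The closest earlier work concerns sample covariance matrices of random tensors, which correspond to blocks with one nonconstant basis function. Bryson, Vershynin and Zhao (2021) proved the Marchenko–Pastur law for $n\asymp N$ and $d^3=o(L)$. Yaskov (2021) showed that the right condition is $d^2=o(L)$, and Xie (2026) studied the critical order. The scale $d^2/L$ is therefore known for the bulk of the spectrum. The bulk does not determine the variance, which is the trace of an inverse matrix, and it does not detect the second threshold. In the example above $d^2=o(L)$, yet the estimate diverges.

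Section 2 states the results. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. Four lemmas on product weights are proved in Section 6.

All objects may depend on $n$, and "bounded" means bounded uniformly in $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

## 2. Thresholds for the sample size

### 2.1. Approximating space

Let the $L$ coordinates of $X$ be independent with common law $\nu$. Univariate integrals are with respect to $\nu$. The building block $G_1$ has an orthonormal basis $1,\phi_1,\dots,\phi_m$ in $L_2(\nu)$, where $m\ge1$. The space $G$ is spanned by the products

$$\prod_{l\in s}\phi_{j_l}(x_l),\qquad s\subset\{1,\dots,L\},\quad \#(s)\le d .$$

This is Huang's approximating space for the model with all interactions of order at most $d$. Its dimension is $N=\sum_{j\le d}\binom Lj m^j$. Collect the products in a vector $\Phi$, and set

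$$K(x)=|\Phi(x)|^2,\qquad S=E_n(\Phi\Phi^T),\qquad \psi=\frac1m\sum_{j=1}^m\phi_j^2,\qquad \delta=\frac dL,\qquad \Lambda=\log\frac nN .$$

We call $\psi$ the normalized leverage of the block. The following conditions are assumed throughout.

**CONDITION 1.** There is a constant $\kappa$ such that $\psi\le\kappa$.

**CONDITION 2.** $d\ge1$, $\delta\to0$ and $\Lambda/\log\log N\to\infty$.

Condition 1 holds for any fixed $\nu$ and fixed space of bounded functions. If $\nu$ has a density on $[0,1]$ bounded away from zero and infinity, it also holds for trigonometric polynomials, quasi-uniform splines of fixed degree and wavelets, with growing dimension [Huang (1998), Section 2.2].

Here $A^2\sim N\|\psi\|_\infty^d$. Hence the condition $A^2\log N/n\to0$ requires $\Lambda>d\log\|\psi\|_\infty$.

### 2.2. Two constants of the building block

Put $\gamma=\psi-1$, so that $\int\gamma=0$. Define $v$ and $\tau\ge0$ by

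$$v=\int\gamma^2,\qquad \tau^2=\sum_{j=1}^m\Big(\int\gamma\phi_j\Big)^2 .$$

Thus $v$ is the variance of the normalized leverage, and $\tau^2$ is the part of it that $G_1$ explains. We have $\tau^2\le v\le\kappa-1$.

LINEAR FUNCTIONS. If $\nu$ is uniform on an interval, then $v=4/5$ and $\tau=0$.

STEP FUNCTIONS. If the cells have probabilities $\alpha_0,\dots,\alpha_m$, then $\gamma\in G_1$ and $\tau^2=v=m^{-2}\{\sum_j\alpha_j^{-1}-(m+1)^2\}$. This is positive unless the cells are equally likely.

TRIGONOMETRIC POLYNOMIALS. If $\nu$ is uniform, then $v=\tau=0$.

### 2.3. The variance component

Let $V=n^{-1}\operatorname{tr}S^{-1}$, with $V=\infty$ if $S$ is singular. Given the design, the mean of $\|\hat\mu-\tilde\mu\|^2$ lies between $V\inf\sigma^2$ and $V\sup\sigma^2$.

**THEOREM 1.** *Under Conditions 1 and 2,*

$$\log\frac{nV}{N}=\frac12\left(\sqrt{\frac{vd^2}{L}}-\sqrt{2\Lambda}\right)_+^2+o_P\Big(1+\frac{d^2}{L}\Big). \tag{2}$$

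*Moreover, if $\Lambda\ge(v/2+\varepsilon)d^2/L$ for a fixed $\varepsilon>0$, then $nV/N\to1$ in probability.*

The next statement follows by substitution.

**COROLLARY 1.** *Assume Conditions 1 and 2 and fix $\varepsilon>0$. Then, in probability:*

(i) *$nV/N\to\infty$ if $\Lambda\le(v/2-\varepsilon)d^2/L$;*

(ii) *$V\to0$ if $\Lambda\ge(v/8+\varepsilon)d^2/L$;*

(iii) *$V\to\infty$ if $\Lambda\le(v/8-\varepsilon)d^2/L$.*

### 2.4. The estimation bias

Set

$$\xi=\frac{d^{3/2}}{L^{1/2}},\qquad \lambda=\lambda_{\min}(S)=\inf_{g\in G}\frac{\|g\|_n^2}{\|g\|^2}.$$

Note that $d^2/L=o(\xi)$ and $\xi=o(d)$.

**THEOREM 2.** *Assume Conditions 1 and 2 and fix $\varepsilon>0$.*

(i) *Suppose $\Lambda\ge(2\tau+\varepsilon)\xi$. Then $\lambda\to1$ in probability. For bounded $\mu$ and $\sigma^2$, both $\|\tilde\mu-\bar\mu\|$ and $\|\hat\mu-\bar\mu\|$ are $o_P(1)$. If $\mu^*$ is also bounded, then*

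$$\|\hat\mu-\mu^*\|^2+\|\hat\mu-\mu^*\|_n^2=O_P\big(N/n+\|\bar\mu-\mu^*\|^2\big), \tag{3}$$

*and hence* (1) *holds.*

(ii) *Suppose $\Lambda\le(2\tau-\varepsilon)\xi$. Then $\lambda\to0$ in probability.*

Part (ii) shows where the norm comparison ceases to hold. This alone does not make the estimate fail, because the function attaining $\lambda$ depends on the sample. Indeed, the variance is unaffected when $d^2/L=o(\Lambda)$. The next theorem gives a nonrandom regression function for which the estimate does fail.

**THEOREM 3.** *Let $X$ be uniform on $[0,1]^L$, and let $G_1$ consist of the step functions with one knot at a fixed $\alpha\in(0,1/2)$, so that $\tau=(1-2\alpha)/\sqrt{\alpha(1-\alpha)}$. Put $U(x)=\#\{l:x_l<\alpha\}$. Suppose that Condition 2 holds and that $\Lambda\le(2\tau-\varepsilon)\xi$ for a fixed $\varepsilon>0$. Then there are nonrandom integers $k_n$ such that, for $\mu=1\{U=k_n\}$, with high probability*

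$$\|\tilde\mu-\bar\mu\|^2\ \ge\ \frac Nn\exp\{(2\tau-o(1))\xi\}\ \longrightarrow\ \infty .$$

*The same bound holds for $\|\hat\mu-\bar\mu\|^2$ whenever $\sigma^2$ is bounded.*

Take $H$ to be the space of all square-integrable functions. Then $\mu^*=\mu$ and $\rho\le1$, so (1) fails. Since $\tau$ ranges over $(0,\infty)$ as $\alpha$ varies, the constant in Theorem 2(i) cannot be reduced for any positive value of $\tau$.

Alternatively, take $H$ to be the ANOVA model space of order $d$. Averaging within cells maps $H$ into $G$, so $\mu^*=\bar\mu$ and there is no approximation error. The estimate then fails to converge to the best ANOVA approximation of a bounded regression function.

For other blocks it is the variance that sets the threshold for (1).

**COROLLARY 2.** *Assume Conditions 1 and 2 and fix $\varepsilon>0$. Suppose that $m=1$ and that $\phi_1$ is symmetrically distributed under $\nu$. If $\Lambda\ge(v/2+\varepsilon)d^2/L$, then* (3) *holds whenever $\mu$, $\mu^*$ and $\sigma^2$ are bounded. If $\Lambda\le(v/2-\varepsilon)d^2/L$, then* (1) *fails for $\mu=0$ and standard normal errors.*

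For example, multilinear regression on the uniform cube has the threshold $\Lambda=2d^2/(5L)$, whereas the condition based on $A$ requires $\Lambda>d\log3$.

REMARKS. (i) The lower bounds concern the projection estimate. When $\nu$ is known, the series estimate $E_n(Y\Phi)^T\Phi$ estimates $\bar\mu$ with risk $O(N/n)$ for all bounded $\mu$ and $\sigma^2$. The divergence in Theorem 3 is caused by inverting $S$.

(ii) Two questions are left open. We do not know whether Theorem 3 extends to every block with $\tau>0$. Also, we do not claim that $\bar\mu$ in Theorem 3 is bounded uniformly in $n$. If $H$ is required to be the ANOVA space of order $d$ and $\mu^*$ is required to be bounded, then, outside Corollary 2, our results only place the threshold for (1) between those of Theorems 1 and 2.

## 3. Proof of Theorem 1

We compare the design with nearby product distributions. Set

$$\Delta=\frac{vd^2}{L},\qquad D=\Lambda+\frac{d^2}{L},\qquad z=\frac{\delta}{m(1-\delta)},\qquad N_*=z^{-d}(1-\delta)^{-L}.$$

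The binomial theorem and Stirling's formula give $N\le N_*\le C\sqrt d\,N$. Since $N\ge\delta^{-d}$, eventually $d\le\log N$. Hence $N_*=Ne^{o(\Lambda)}$.

For a weight $w\ge0$, write $T(w)=E(w\Phi\Phi^T)$ and $T_n(w)=E_n(w\Phi\Phi^T)$. For a univariate function $q$, write $q^\otimes(x)=\prod_lq(x_l)$. A *tilt* is a probability density $q$ relative to $\nu$ with $\|q-1\|_\infty=O(\delta)$.

Define $\psi_q$ in the same way as $\psi$, with $q\,d\nu$ in place of $\nu$. Then $1+m\psi_q(x)=\sup_{g\in G_1}g^2(x)/\int g^2q$. It follows from Condition 1 that

$$\|\psi_p-\psi_q\|_\infty\le C\|p-q\|_\infty \tag{4}$$

for densities $p$ and $q$ with values in $[1/2,3/2]$. Let $h_q=q(1-\delta+\delta\psi_q)$, which is again a density. Using a basis orthonormal for $q\,d\nu$, and the fact that $z\le1$, we get

$$q^\otimes\,\Phi^TT(q^\otimes)^{-1}\Phi
=q^\otimes\sum_{\#(s)\le d}\prod_{l\in s}m\psi_q(x_l)
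\le q^\otimes z^{-d}(1+zm\psi_q)^\otimes=N_*h_q^\otimes . \tag{5}$$

In particular, $K\le N_*(1+\delta\gamma)^\otimes$.

We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4] in the following form. If $M_1,\dots,M_n$ are i.i.d. $N\times N$ matrices with $0\preceq M_i\preceq bI$ and $EM_1\preceq I$, then

$$\Pr\Big(\Big\|\frac1n\sum_iM_i-EM_1\Big\|\ge t\Big)\le2N\exp\Big(-\frac{nt^2}{3b}\Big),\qquad 0<t\le1. \tag{6}$$

Call a sequence of integers *negligible* if, for every fixed $M$, it is eventually at most $Ne^{-MD}$. The next three lemmas are proved in Section 6.

**LEMMA 1.** *For tilts $p,q$ and each fixed positive integer $r$,*

$$\operatorname{tr}\big[\{T(q^\otimes)^{-1}T(p^\otimes)\}^r\big]\le N_*\exp\Big\{rd\int(p-q)\psi+o(d^2/L)\Big\}.$$

**LEMMA 2.** *Let $q$ be a tilt, let $\|f\|_\infty=O(\delta)$ and fix $\eta>0$. Put*

$$F=\Big\{x:\sum_lf(x_l)>L\int fh_q+\eta D\Big\}.$$

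*For some $c>0$, the inequality $T(q^\otimes1_F)\le e^{-cD}T(q^\otimes)$ between quadratic forms holds on a subspace of negligible codimension.*

**LEMMA 3.** *For large $n$ there is a tilt $q=1-\delta\gamma+O(\delta^2)$ with $h_q\equiv1$. Moreover, there is an event $\Omega$ with $\Pr(\Omega^c)\le2N\exp\{-n/(12N_*)\}$ such that $\lambda\ge e^{-Cd}$ on $\Omega$ and*

$$E(1_\Omega\operatorname{tr}S^{-2})\le CN_*e^{Cd^2/L}.$$

We call the tilt in Lemma 3 *balanced*.

UPPER BOUND. Suppose that, with high probability, the quadratic form $S$ is at least $\beta I$ on a subspace of negligible codimension $k$. Then at most $k$ eigenvalues of $S$ are smaller than $\beta$. By Lemma 3,

$$\operatorname{tr}S^{-1}\le N/\beta+(k\operatorname{tr}S^{-2})^{1/2}=N/\beta+o_P(N). \tag{7}$$

To find $\beta$, fix $\eta\in(0,1/2)$ and choose a tilt as follows.

- If $\Lambda\ge2\eta D$, let $\theta$ be the smallest number in $[0,1]$ such that $(1-\theta)^2\Delta/2\le\Lambda-2\eta D$, and put $q=1-\theta\delta\gamma$.
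- Otherwise, let $\theta=1$ and let $q$ be balanced.

In either case,

$$\theta\sqrt\Delta\le(\sqrt\Delta-\sqrt{2\Lambda})_++2\sqrt{\eta D}. \tag{8}$$

Both $q=1-\theta\delta\gamma+O(\delta^2)$ and $h_q=1+(1-\theta)\delta\gamma+O(\delta^2)$ integrate to one. Expanding the logarithms gives

$$L\int h_q\log h_q=\tfrac12(1-\theta)^2\Delta+o(D),\qquad L\int h_q\log q=(\tfrac12\theta^2-\theta)\Delta+o(D).$$

Define

$$\Gamma=\big\{\log h_q^\otimes\le\tfrac12(1-\theta)^2\Delta+\eta D,\ \ \log q^\otimes\le(\tfrac12\theta^2-\theta)\Delta+\eta D\big\}.$$

Apply Lemma 2 to $f=\log h_q$ and to $f=\log q$. It shows that $T(q^\otimes1_\Gamma)\ge(1-o(1))T(q^\otimes)$ on a subspace of negligible codimension.

By (5) and the choice of $q$, the matrix

$$q^\otimes1_\Gamma\,T(q^\otimes)^{-1/2}\Phi\Phi^TT(q^\otimes)^{-1/2}$$

has norm at most $ne^{-(\eta-o(1))\Lambda}$. Apply (6) with $t=e^{-\eta\Lambda/4}$. By Condition 2, with high probability,

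$$T_n(q^\otimes1_\Gamma)\ge(1-o(1))T(q^\otimes) \tag{9}$$

on the same subspace.

Next, $d\int(1-q)\psi=\theta\Delta+o(D)$. By Lemma 1 with $p=1$, the number of eigenvalues of $T(q^\otimes)$ below $e^{-\theta\Delta-\eta D}$ is at most $Ne^{-r\eta D+o(D)}$ for each fixed $r$. This number is therefore negligible. Since $S\succeq T_n(q^\otimes1_\Gamma)/\sup_\Gamma q^\otimes$, we may intersect the subspaces and take

$$\beta=(1-o(1))\exp\{-\theta^2\Delta/2-2\eta D\}$$

in (7). As $\eta$ is arbitrary and $\Delta\le\kappa D$, (8) gives the upper bound in (2) with remainder $o_P(D)$.

LOWER BOUND. For $0<a\le1$, the function $M\mapsto\operatorname{tr}M^a$ is subadditive on positive semidefinite matrices [Rotfel'd's inequality; see Bhatia (1997), Chapter IV]. Hence $\operatorname{tr}S^a\le\sum_i\{K(X_i)/n\}^a$. By (5),

$$\frac{E\operatorname{tr}S^a}{N}\le\frac{n^{1-a}N_*^a}{N}\Big\{\int(1+\delta\gamma)^a\Big\}^L=\exp\big\{(1-a)\Lambda-\tfrac12a(1-a)\Delta+o(D)\big\}.$$

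Jensen's inequality gives $nV/N\ge(N^{-1}\operatorname{tr}S^a)^{-1/a}$. If $a$ is bounded away from zero, Markov's inequality now yields

$$\log(nV/N)\ge\tfrac12(1-a)\Delta-(a^{-1}-1)\Lambda-o_P(D).$$

Take $a=1$ when $2\Lambda\ge\Delta$. Otherwise take $a=\max\{\eta,\sqrt{2\Lambda/\Delta}\}$, for which the right side is at least $(1-a)^2\Delta/2-o_P(D)$. Letting $\eta\downarrow0$ gives the lower bound in (2) with remainder $o_P(D)$.

ABOVE THE THRESHOLD. Suppose $\Lambda\ge(v/2+\varepsilon)d^2/L$. Then $\Lambda\ge\Delta/2+2\eta D$ for some fixed $\eta>0$, so $\theta=0$ and $q=1$. By (9), we may take $\beta=1-o(1)$ in (7). Hence $nV/N\le1+o_P(1)$.

The nonnegative variable $N^{-1}\operatorname{tr}S$ has mean one and is at least $N/(nV)\ge1-o_P(1)$. It therefore tends to one in probability, and so does $nV/N$.

This proves the last assertion of the theorem, and also (2) when $\Lambda\ge\kappa d^2/L$. For the remaining $n$ we have $D=O(d^2/L)$, so the remainder has the stated order. $\square$

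## 4. Proof of Theorem 2

We need to know how much of the mass of $g^2$, for $g\in G$, can lie where $K$ is large. The next two lemmas give matching bounds. The first is proved in Section 6.

**LEMMA 4.** *Let $B=\sup\{E(g^2K):g\in G,\ \|g\|=1\}$. Then $B\le N_*\exp\{(2\tau+o(1))\xi\}$.*

**LEMMA 5.** *Suppose $\Lambda\le(2\tau-\varepsilon)\xi$. Let $a_n$ be the minimum of $E\{g^2n/(n+K)\}$ over the functions $g\in G$ that have norm one and are invariant under permutations of the coordinates. Then*

$$a_n\le\exp\{\Lambda-(2\tau-o(1))\xi\}.$$

PROOF. The hypothesis implies that $\xi\to\infty$ and $\tau\ge\varepsilon/2$. Let $\phi$ be the projection of $\gamma$ onto $G_1$, divided by $\tau$. Fix a small $\eta>0$ and set

$$\delta'=(1-\eta)^2\delta,\qquad g_1=\sqrt{1-\delta'}+\sqrt{\delta'}\,\phi,\qquad g_0=g_1^\otimes .$$

Then $\|g_0\|=1$ and $\|g_0-Pg_0\|^2=\Pr\{\mathrm{Bin}(L,\delta')>d\}\le e^{-cd}$. Also, $\int g_1^2\gamma=2\tau(1-\eta)\sqrt\delta+O(\delta)$.

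Write $\bar\psi=L^{-1}\sum_l\psi(x_l)$ and $t=2\tau(1-\eta)-\eta$. Under the product density $g_0^2$, Hoeffding's inequality gives $\bar\psi\ge1+t\sqrt\delta$ outside a set of probability at most $e^{-cd}$. Where this inequality holds, summing over ordered $d$-tuples of distinct coordinates gives

$$K\ge\frac{m^d}{d!}(L\bar\psi-d\kappa)^d\ge m^d\binom Ld(\bar\psi-\kappa\delta)^d\ge Ne^{(t-o(1))\xi}.$$

Thus $g=Pg_0/\|Pg_0\|$ satisfies

$$E\{g^2n/(n+K)\}\le Ce^{\Lambda-(t-o(1))\xi}+Ce^{-cd}.$$

Since $\xi=o(d)$ and $\eta$ is arbitrary, the lemma follows. $\square$

PART (i). Lemma 4 gives $B\le ne^{-c\Lambda}$. With $b=ne^{-c\Lambda/2}$, we have $\|T(1_{K>b})\|\le B/b\to0$. By (6),

$$S\succeq T_n(1_{K\le b})\succeq(1-o_P(1))I .$$

Also $\lambda\le1$, because $G$ contains the constants. Hence $\lambda\to1$.

If $f\perp G$, then $Qf$ has coefficient vector $S^{-1}E_n(f\Phi)$, and $E|E_n(f\Phi)|^2=E(f^2K)/n$. Therefore

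$$\|Qf\|^2+\|Qf\|_n^2=O_P\{E(f^2K)/n\}. \tag{10}$$

The same calculation for $Y-\mu(X)$ bounds the squared norms of the variance component by $O_P(N/n)$. For $f=\mu-\bar\mu$ we have $E(f^2K)\le2\|\mu\|_\infty^2(N+B)=o(n)$. This proves the two consistency statements.

For (3), write

$$\tilde\mu-\mu^*=Q(\mu-\mu^*)+Q(\mu^*-\bar\mu)-(\mu^*-\bar\mu).$$

The function $\mu-\mu^*$ is bounded and orthogonal to $G$, so (10) bounds the squared norms of the first term by $O_P(N/n)$. For the other two terms, use

$$\lambda\|Q(\mu^*-\bar\mu)\|^2\le\|Q(\mu^*-\bar\mu)\|_n^2\le\|\mu^*-\bar\mu\|_n^2=O_P(\|\mu^*-\bar\mu\|^2).$$

Observe that this proof of (3) uses the sample size condition only through $\lambda\to1$.

PART (ii). Let $g$ attain the minimum $a_n\to0$ in Lemma 5, and put $\omega_0=n/(n+K)$. We make $g$ nearly vanish on the sample by subtracting a function of small norm. Define

$$f_i=n^{-1}(g\omega_0)(X_i)\,\Phi(X_i)^T\Phi\in G,\qquad f=\sum_if_i .$$

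The $f_i$ are independent, with $Ef_i=P(g\omega_0)/n$ and $E\|f_i\|^2=E\{g^2\omega_0(1-\omega_0)\}/n$. Hence

$$E\|f\|^2\le E(g^2\omega_0^2)+E\{g^2\omega_0(1-\omega_0)\}=a_n .$$

Since $(g-f_1)(X_1)=(g\omega_0)(X_1)$, we also have

$$E\|g-f\|_n^2=E\Big\|g\omega_0-\sum_{i\ge2}f_i\Big\|^2\le\Big\|g\omega_0-\frac{n-1}{n}P(g\omega_0)\Big\|^2+E\{g^2\omega_0(1-\omega_0)\}\le a_n .$$

Thus $\|g-f\|\to1$ and $\|g-f\|_n\to0$ in probability, so $\lambda\to0$. $\square$

PROOF OF COROLLARY 2. For the first assertion, choose a fixed $\eta>0$ with $\Lambda\ge\Delta/2+3\eta D$, and put $b=ne^{-\eta D}$. For fixed $s\in(0,1)$ let $p=(1+\delta\gamma)^s$. By (5), $1_{K>b}\le(N_*/b)^sp^\otimes$.

Symmetry gives $\int p\phi_1=0$. Hence $T(p^\otimes)$ is diagonal, with entries

$$\Big(\int p\Big)^{L-j}\Big(\int p\psi\Big)^j\le\exp\{s(1+s)\Delta/2+o(D)\},\qquad 0\le j\le d .$$

It follows that $\|T(1_{K>b})\|\le\exp\{s^2\Delta/2-2s\eta D+o(D)\}$, which tends to zero for small $s$. As in part (i), $\lambda\to1$ and (3) holds.

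For the second assertion, $\|\hat\mu\|^2$ is, given the design, a nonnegative Gaussian quadratic form with mean $V$. By the Paley–Zygmund inequality it exceeds $V/2$ with conditional probability at least $1/12$. Now apply Corollary 1(i). $\square$

## 5. Proof of Theorem 3

We first show that, in any nonrandom direction, $Q$ acts like a weighted theoretical projection whose weight is small where $K$ is much larger than $n$. We then show that this weighted projection magnifies some indicator function.

Under the hypotheses, $\xi\ge\Lambda/(2\tau)\to\infty$. Hence $L\le d^3$ eventually, and $\log L=O(\log\log N)=o(\xi)$. Since $n\ge\delta^{-d}$, we have $C^d/n\to0$ for every fixed $C$. Also $K/n\le\kappa^d$.

The space $G$ consists of the polynomials of degree at most $d$ in independent Bernoulli$(\alpha)$ variables. By hypercontractivity [O'Donnell (2014), Chapter 10],

$$Eg^4\le C^d\|g\|^4,\qquad g\in G . \tag{11}$$

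**LEMMA 6.** *There is a nonrandom function $u$, depending on $x$ only through $U(x)$, such that*

$$K/n\le u\le C^d,\qquad Eu\le e^{o(\xi)},$$

*and the following holds. Let $\omega=1/(1+u)$, and let $P_\omega$ be the orthogonal projection onto $G$ for the inner product $E(\omega f_1f_2)$. For all nonrandom sequences of functions $|\mu|\le1$ and $g\in G$ with $\|g\|=1$,*

$$\langle Q\mu-P_\omega\mu,\ g\rangle=o_P(1).$$

The proof uses the leave-one-out method of random matrix theory [Bai and Silverstein (2010)]. The difference between $P_\omega$ and $P$ is related to the inversion bias studied by Dereziński, Liao, Dobriban and Mahoney (2021).

PROOF. Write $\Phi_i=\Phi(X_i)$ and $R=(S+n^{-1}I)^{-1}$. Define $R_1$ by deleting the term $n^{-1}\Phi_1\Phi_1^T$ from $S$, and $R_{12}$ by deleting the first two such terms. All three matrices have norm at most $n$.

Apply Lemma 3 to samples of sizes $n$, $n-1$ and $n-2$. By Condition 2, its exceptional probability is smaller than every power of $1/n$. Using $\operatorname{tr}S^{-1}\le(N\operatorname{tr}S^{-2})^{1/2}$, we obtain

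$$E\|R\|^6+E\|R_1\|^6+E\|R_{12}\|^6\le C^d,\qquad E\operatorname{tr}R_1\le Ne^{o(\xi)}. \tag{12}$$

Put $u_1(x)=\Phi(x)^TR_1\Phi(x)/n$, and let $u(x)$ be its expectation over the sample. Permutations of the coordinates act orthogonally on $\Phi$ and preserve the law of the sample. Hence $u$ is a function of $U$. Convexity of the matrix inverse gives $ER_1\succeq(ER_1^{-1})^{-1}=I$, so $u\ge K/n$. The other two bounds on $u$ follow from (12).

The Efron–Stein inequality, the Sherman–Morrison formula and (11) give, uniformly in $x$,

$$\operatorname{var}u_1(x)\le n^{-3}E\{\Phi(x)^TR_{12}\Phi_2\}^4\le C^dK^2(x)/n^3\le C^d/n . \tag{13}$$

Let $f=\mu-P_\omega\mu$. Then $E(\omega f\Phi)=0$. Since $C^{-d}\le\omega\le1$, (11) gives $Ef^4\le C^d$. Put $\beta=RE_n(f\Phi)$. From $R\Phi_1=R_1\Phi_1/\{1+u_1(X_1)\}$ we get

$$E\beta=E\Big[R_1\int\Phi f\Big(\frac1{1+u_1}-\frac1{1+u}\Big)\,d\nu^L\Big].$$

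Bessel's inequality, the Cauchy–Schwarz inequality, (12) and (13) show that $|E\beta|^2\le C^d/n$.

Let $\beta_1=n^{-1}R_1\sum_{i\ge2}f(X_i)\Phi_i$. Then

$$\beta-\beta_1=n^{-1}R\Phi_1\{f(X_1)-\Phi_1^T\beta_1\},\qquad |\beta_1|^2\le\|R_1\|\,\|f\|_n^2 .$$

Write $g=a^T\Phi$, where $|a|=1$. Use the Efron–Stein inequality again, and apply (11) conditionally on $X_2,\dots,X_n$. This gives

$$\operatorname{var}(a^T\beta)\le\frac1nE\big[(a^TR_1\Phi_1)^2\{f(X_1)-\Phi_1^T\beta_1\}^2\big]\le\frac{C^d}{n}E\big[\|R_1\|^2(1+|\beta_1|^2)\big]\le\frac{C^d}{n}.$$

Hence $a^T\beta=o_P(1)$. The coefficient vector of $Qf=Q\mu-P_\omega\mu$ is $\beta+n^{-1}S^{-1}\beta$. Its second term is $O_P(C^d/n)$, by Lemma 3 and the bound $|\beta|^2\le\|R\|\,\|f\|_n^2$. $\square$

REDUCTION TO ONE VARIABLE. For $0\le k\le L$, put

$$\pi_k=\Pr(U=k),\qquad w_k=E(\omega1\{U=k\})>0 .$$

Let $p_0,p_1,\dots$ be the orthonormal polynomials for the weights $w_k$, and set

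$$\mathcal K(j,k)=\sum_{i=0}^dp_i(j)p_i(k),\qquad \mathcal W(j,k)=(j-k)\mathcal K(j,k).$$

The permutation-invariant members of $G$ are the polynomials in $U$ of degree at most $d$. Since $P_\omega$ commutes with permutations,

$$P_\omega1\{U=k\}=w_k\mathcal K(U,k).$$

In the rest of the proof, norms of functions of one or two integers are taken in $L_2(\pi)$ or $L_2(\pi\otimes\pi)$. We seek a lower bound on

$$M=\max_kw_k\|\mathcal K(\cdot,k)\|.$$

THE KERNEL HAS LARGE NORM. Let $g$ attain the minimum in Lemma 5. Since $\omega\le n/(n+K)$, we have $E(\omega g^2)\le a_n$. Expanding $g$ in the $p_i$ gives

$$1=\Big\{\sum_{i\le d}E(\omega gp_i)E(gp_i)\Big\}^2\le a_n\sum_{i\le d}\{E(gp_i)\}^2\le a_n\|\mathcal K\|. \tag{14}$$

A fixed fraction of this norm lies off the diagonal. To see this, let $\chi=\pi_k^{-1/2}1\{U=k\}$, and expand it as $\chi=\sum_sc_s\prod_{l\in s}\phi_1(x_l)$. If $E_{(l)}$ denotes integration over $x_l$, then

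$$\sum_s\#(s)c_s^2=\sum_lE\{\chi(\chi-E_{(l)}\chi)\}=k(1-\alpha)+(L-k)\alpha\ge\alpha L .$$

The left side is at most $d+L(1-\|P\chi\|^2)$. Hence $\|P\chi\|^2\le1-\alpha/2$ for large $n$. Every polynomial $p$ of degree at most $d$ therefore satisfies

$$\pi_kp^2(k)=\langle p(U),\chi\rangle^2\le(1-\alpha/2)\|p\|^2 .$$

Apply this to $p=\mathcal K(\cdot,k)$ for each $k$. Since $|j-k|\ge1$ off the diagonal, (14) yields

$$\|\mathcal W\|\ge\sqrt{\alpha/2}\,\|\mathcal K\|\ge c/a_n . \tag{15}$$

ONE OFF-DIAGONAL ENTRY IS NOT SMALL. Let $\mathcal I$ consist of the $d+2$ consecutive integers starting at $\lfloor\alpha L\rfloor$. For $k\in\mathcal I$, Stirling's formula gives $\pi_k\ge cL^{-1}e^{-Cd^2/L}=e^{-o(\xi)}$. The value of $u$ on $\{U=k\}$ is at most $Eu/\pi_k$. Hence $w_k\ge e^{-o(\xi)}$ uniformly on $\mathcal I$.

The nonnegative numbers $w_k\mathcal K(k,k)$ sum to $d+1$. Thus some $a\in\mathcal I$ satisfies $w_a\mathcal K(a,a)\le1-1/(d+2)$. Because constants are reproduced, $\sum_kw_k\mathcal K(a,k)=1$. So there is $b\ne a$ with $w_b\mathcal K(a,b)\ge1/\{L(d+2)\}$. Consequently,

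$$w_aw_b|\mathcal W(a,b)|\ge e^{-o(\xi)} . \tag{16}$$

CONCLUSION. By the Christoffel–Darboux formula [Szegő (1975), Theorem 3.2.2], $\mathcal W(j,k)$ is a constant multiple of $p_{d+1}(j)p_d(k)-p_d(j)p_{d+1}(k)$. Any kernel of this form satisfies

$$\mathcal W(a,b)\mathcal W(j,k)=\mathcal W(j,a)\mathcal W(k,b)-\mathcal W(j,b)\mathcal W(k,a).$$

Multiply by $w_aw_b$ and take norms in $(j,k)$. Since $w_k\|\mathcal W(\cdot,k)\|\le LM$ for every $k$,

$$w_aw_b|\mathcal W(a,b)|\,\|\mathcal W\|\le2L^2M^2 .$$

By (15), (16) and Lemma 5,

$$M^2\ge e^{-o(\xi)}/a_n\ge\exp\{(2\tau-o(1))\xi-\Lambda\}\to\infty .$$

Let $k_n$ attain the maximum defining $M$; it is nonrandom. Put $\mu=1\{U=k_n\}$ and $g=P_\omega\mu/M$. Lemma 6 gives $\langle\tilde\mu,g\rangle=M+o_P(1)$, while $\|\bar\mu\|\le1$. This proves the bound for $\tilde\mu$.

On the event $\Omega$ of Lemma 3, $\langle\hat\mu-\tilde\mu,g\rangle$ has conditional mean zero and conditional variance at most $C/(n\lambda)\le C^d/n\to0$. The bound for $\hat\mu$ follows. $\square$

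## 6. Four lemmas on product weights

The proofs of Lemmas 1 and 4 replace the restriction $\#(s)\le d$ by a product weight. Let $W$ be a positive definite matrix indexed by $0,\dots,m$. Write $W_{00},W_{01},W_{10},W_{11}$ for its blocks relative to $\{0\}$ and $\{1,\dots,m\}$. Let $J$ be the coordinate projection onto the tensors with at most $d$ nonzero indices.

For $0<\zeta\le1$ and $Z=\operatorname{diag}(1,\zeta,\dots,\zeta)$, we have $J\preceq\zeta^{-d}Z^{\otimes L}$. Conjugating by $(W^{1/2})^{\otimes L}$ shows that the ordered eigenvalues satisfy

$$\lambda_i(JW^{\otimes L}J)\le\zeta^{-d}\,\lambda_i\big\{(Z^{1/2}WZ^{1/2})^{\otimes L}\big\}\quad\text{for all }i. \tag{17}$$

PROOF OF LEMMA 1. Choose a basis of $G_1$ that starts with $1$ and is orthonormal for $q\,d\nu$. Let $W$ be its Gram matrix for $p\,d\nu$. Then

$$W_{00}=1,\qquad \|W-I\|=O(\delta),\qquad \operatorname{tr}(W_{11}-I)=m\int(p-q)\psi_q .$$

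The eigenvalues of $T(q^\otimes)^{-1}T(p^\otimes)$ are the nonzero eigenvalues of $JW^{\otimes L}J$. By (17) with $\zeta=z^{1/r}$, the trace in the lemma is at most $z^{-d}[\operatorname{tr}\{(ZW)^r\}]^L$.

Expand $\operatorname{tr}\{(ZW)^r\}$ in blocks. The two terms that stay in a single block contribute $1+z\operatorname{tr}W_{11}^r$. Each remaining term is a product of bounded scalars, at least one of which has the form $\zeta^jW_{01}W_{11}^{j-1}W_{10}$ with $j\ge1$. Such a term is $O(\zeta\delta^2)=O(\delta^{2+1/r})$. By (4),

$$z\operatorname{tr}W_{11}^r=\frac{\delta}{1-\delta}\Big\{1+r\int(p-q)\psi+O(\delta^2)\Big\}.$$

Therefore, uniformly in $m$,

$$\operatorname{tr}\{(ZW)^r\}=\frac1{1-\delta}\Big\{1+r\delta\int(p-q)\psi+O(\delta^{2+1/r})\Big\}.$$

Raising this to the power $L$ proves the lemma. $\square$

PROOF OF LEMMA 2. Fix $s\in(0,1)$ and define the tilt $p=qe^{sf}/\int qe^{sf}$. Hoeffding's lemma gives $L\log\int qe^{sf}\le sL\int fq+Cs^2D$, with $C$ independent of $s$. Also,

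$$L\int fh_q=L\int fq+d\operatorname{cov}_q(f,\psi_q).$$

Bounding $1_F$ by an exponential, we obtain

$$q^\otimes1_F\le p^\otimes\exp\{-sd\operatorname{cov}_q(f,\psi_q)-(s\eta-Cs^2)D\}.$$

Choose $s$ so small that $2c=s\eta-Cs^2$ is positive. By (4),

$$d\int(p-q)\psi=sd\operatorname{cov}_q(f,\psi_q)+O(d\delta^2).$$

The covariance terms cancel when Lemma 1 is applied. For each fixed $r$ we get

$$\operatorname{tr}\big[\{T(q^\otimes)^{-1}T(q^\otimes1_F)\}^r\big]\le Ne^{-2rcD+o(D)} .$$

Hence at most $Ne^{-rcD+o(D)}$ eigenvalues exceed $e^{-cD}$. Since $c$ does not depend on $r$, their number is negligible. The remaining eigenvectors span the required subspace. $\square$

The idea of the next proof is to reweight the design so that a bound on the leverage becomes constant. It is borrowed from the normalizations of Tyler (1987) and Forster (2002); compare also Cohen and Migliorati (2017). Here the weight can be taken to be a product.

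PROOF OF LEMMA 3. Consider the densities with $\|q-1\|_\infty\le1/2$. Map $q$ to the density proportional to $1/(1-\delta+\delta\psi_q)$. By (4), the image is within $O(\delta)$ of $1$, and the map has Lipschitz constant $O(\delta)$ in the supremum norm. For large $n$ it therefore has a fixed point $q$. The density $h_q$ is then constant, so $h_q\equiv1$ and $q=1-\delta\gamma+O(\delta^2)$.

Put $T=T(q^\otimes)$, $t_i=q^\otimes(X_i)$ and $y_i=(t_i/n)^{1/2}T^{-1/2}\Phi(X_i)$. By (5), $|y_i|^2\le N_*/n$. Let $\Omega$ be the event that $\sum_iy_iy_i^T\succeq I/2$. Inequality (6) gives the stated bound on $\Pr(\Omega^c)$. Since $e^{-Cd}\le q^\otimes\le e^{Cd}$, we have $\lambda\ge e^{-Cd}$ on $\Omega$, after enlarging $C$.

Let $\Sigma=T^{-1/2}ST^{-1/2}=\sum_it_i^{-1}y_iy_i^T$. Suppose that $a$ is a unit eigenvector of $\Sigma$ with eigenvalue $\beta$. On $\Omega$, Hölder's inequality gives

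$$\frac12\le\sum_i(a^Ty_i)^2\le\beta^{4/5}\Big\{\sum_it_i^4(a^Ty_i)^2\Big\}^{1/5}.$$

Solving for $\beta^{-4}$ and summing over an eigenbasis, we get $\operatorname{tr}\Sigma^{-4}\le32(N_*/n)\sum_it_i^4$. Since $\int q^4=1+O(\delta^2)$,

$$E(1_\Omega\operatorname{tr}\Sigma^{-4})\le32N_*e^{Cd^2/L}.$$

Lemma 1 with $p=1$ gives $\operatorname{tr}T^{-4}\le N_*e^{Cd^2/L}$. Finally,

$$\operatorname{tr}S^{-2}=\operatorname{tr}\{(\Sigma^{-1}T^{-1})^2\}\le\operatorname{tr}(\Sigma^{-2}T^{-2})\le(\operatorname{tr}\Sigma^{-4}\operatorname{tr}T^{-4})^{1/2}.$$

Taking expectations on $\Omega$ completes the proof. $\square$

PROOF OF LEMMA 4. Let $W$ be the Gram matrix of $1,\phi_1,\dots,\phi_m$ for the density $1+\delta\gamma$. By (5), $B\le N_*\|JW^{\otimes L}J\|$. Moreover,

$$W_{00}=1,\qquad |W_{10}|=\delta\tau,\qquad \|W_{11}\|\le1+\kappa\delta .$$

Fix $\eta>0$, and put $t=(\tau+\eta)\sqrt\delta$ and $\zeta=e^{-t}$. Then $\zeta\|W_{11}\|\le1-t'$, where $t'=(1-o(1))t$. At a unit vector $(a_0,a_1)\in\mathbb R\times\mathbb R^m$, the quadratic form of $Z^{1/2}WZ^{1/2}$ is at most

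$$1+2\delta\tau|a_1|-t'|a_1|^2\le1+\delta^2\tau^2/t' .$$

By (17),

$$\log(B/N_*)\le td+L\delta^2\tau^2/t'\le(2\tau+\eta+o(1))\xi .$$

Since $\eta$ is arbitrary, the lemma follows. $\square$
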